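\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cu}{\mathrm{c}}
\newcommand{\se}{\mathrm{s}}

\title{Learning to price with finite buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform posts prices to customers and servers, who wait in queues of capacity $B$ until they are matched. Demand and supply are unknown, apart from Lipschitz bounds and concavity of the revenue curves. We study the regret against the best dynamic policy that knows the curves and has the same buffers. For one customer type and one server type arriving sequentially, with revenue curves of smoothness $1+s\in[1,2]$, the minimax regret over $T$ rounds is
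\[
\max\Big\{\sqrt T,\ \min\big\{\sqrt{BT},\ T^{3/5}B^{-(1+s)/5}\big\}\Big\}
\]
up to logarithmic factors. Thus buffers of intermediate size make learning hardest. The regret peaks at $T^{4/7}$ for Lipschitz curves and at $T^{5/9}$ for smooth ones. On every bipartite network, the same algorithm has regret $\tilde O(\sqrt T+\ell^{1/5}T^{3/5})$, where $\ell$ is the profit per round that the buffers cost an informed platform.
\end{abstract}

\noindent{\small\textit{2020 MSC:} Primary 68Q32; secondary 90B22, 90C40, 93E35\\
\textit{key words:} Model-based reinforcement learning, two-sided queues, dynamic pricing, nonparametric demand, minimax regret}

\section{Introduction}

Ride-hailing and delivery platforms use prices both to earn money and to keep demand and supply in balance. If the response to prices is known, this is a Markov decision problem, and good policies vary the price with the queue lengths, see \cite{VBMW}. In practice the response has to be learned from the arrivals while the platform operates.

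The available guarantees for this learning problem \cite{YY,YVY} compare the platform with a fluid relaxation in which arrivals are not random. In general even an informed platform cannot attain the fluid value with finite buffers. Such guarantees therefore add up two losses, one caused by the buffers and one by ignorance. For small buffers the first is linear in time and hides the second. The aim of this paper is to determine the second.

\subsection{Problem formulation}

The $n$ customer and server types form the vertex set $V$ of a bipartite graph, whose edges are the compatible pairs. Each type has a queue of capacity $B$, initially empty. In round $t=1,\dots,T$ the platform posts to each type $v$ a price in a known interval $[p_v^-,p_v^+]$. Prices are signed, so a wage is a negative price. An agent who is offered $p$ pays it and joins the queue with probability $D_v(p)$. The unknown function $D_v$ is a decreasing bijection onto $[0,1]$. A full queue must be closed by posting $p_v^+$. The platform observes the arrival vector $A_t\in\{0,1\}^V$ and then removes any compatible pairs it wishes.

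We treat two arrival models. With \emph{sequential arrivals}, each round brings one agent, of a uniformly random type. This is the uniformized form of Poisson arrivals, as in \cite{VBMW}. With \emph{simultaneous arrivals}, each round brings one agent of every type, and they decide independently, as in \cite{YY,YVY}. Let $\pi\in\{1/n,1\}$ be the probability that a given type is present.

Write $F_v=D_v^{-1}$, and let $r_v(x)=xF_v(x)$ be the revenue at acceptance rate $x$. As in \cite{YY,YVY}, we assume for a known $L\ge1$ that
\begin{equation}\label{ass}
r_v\text{ is concave},\qquad |F_v|\le L,\qquad D_v,\ F_v,\ r_v\text{ are $L$-Lipschitz}.
\end{equation}
Let $g$ be the largest long-run average profit that is attainable with buffers $B$ when the curves are known. The regret of a policy is
\[
R(T):=Tg-\E[\text{profit in rounds }1,\dots,T].
\]
Replacing $Tg$ by the optimal $T$-round profit changes $R(T)$ by at most $nLB$, see Section \ref{sec:known}. This does not affect any of our rates.

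\subsection{Structure of the paper and main contributions}

Section \ref{sec:known} treats the problem with known curves and bounds the difference $\ell$ between the fluid value and $g$.

Section \ref{sec:learn} contains the algorithm and the results. Theorem \ref{thm1} gives regret $\tilde O(\sqrt T+\ell^{1/5}T^{3/5})$ on every network and in both arrival models. The algorithm needs neither $\ell$ nor the smoothness of the curves. For a single link with sequential arrivals, Theorem \ref{thm2} adds the bound $\tilde O(\sqrt{BT})$, and Theorem \ref{thm3} shows that the better of the two bounds is optimal. Up to logarithms, the minimax regret for smoothness $1+s$ is as follows.
\[
\begin{array}{c|c}
\text{buffer size}&\text{minimax regret}\\ \hline
1\lesssim B\le T^{1/(7+2s)}&\sqrt{BT}\\
T^{1/(7+2s)}\le B\lesssim T^{1/(2+2s)}&T^{3/5}B^{-(1+s)/5}\\
T^{1/(2+2s)}\lesssim B\lesssim\sqrt T&\sqrt T
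\end{array}
\]
Its maximum over $B$ is $T^{(4+s)/(7+2s)}$.

The table reflects two opposing effects. A longer buffer has more states, and each state has its own optimal price. But a longer buffer also needs gentler price corrections, so the relevant part of the revenue curve lies within about $\ell$ of a straight line. At accuracy $\varepsilon$ this part consists of about $\sqrt{\ell/\varepsilon}$ linear pieces. Hence $K\approx\min\{B,\sqrt{\ell/\varepsilon}\}$ prices must be learned, at a cost of $T\varepsilon\approx\sqrt{KT}$.

Section \ref{sec:tracker} makes this count rigorous for an adaptive estimator of one revenue curve. Section \ref{sec:proofs} proves the three theorems. The lower bound perturbs demand and supply together in such a way that the optimal prices move while the solution of the Bellman equation stays exactly the same.

\subsection{Related Literature}

For known curves, \cite{KR,VBMW} show that queue-dependent prices reduce the order of the loss against the fluid value. Our Lemma \ref{lem:fluid} is a finite-buffer version of their observation.

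For unknown curves, \cite{YY} obtain fluid regret $\tilde O(T^{1-\gamma})$ with queues bounded by $O(T^\gamma)$, for $\gamma\le1/6$. In \cite{YVY} the average queue length is reduced to $\tilde O(T^{\gamma/2})$, while the restriction on $\gamma$ remains. These results yield $R(T)=\tilde O(T/B+T^{5/6})$. Theorem \ref{thm1} improves this to $\tilde O(\sqrt T+T^{3/5}B^{-1/5})$. We know of no earlier determination of the order of $R(T)$. For one-sided queues, \cite{CHL23} learn a static price and \cite{CHL26} learn threshold policies over a price menu. Regret bounds that do not grow with the state space are known for certain birth and death processes with finitely many actions \cite{AGR}. Without queues, the exponent $3/5$ appears in pricing with twice differentiable, multimodal revenue \cite{WCS}.

Several of our tools are standard. We use stochastic approximation \cite{RM}, optimistic planning in episodes \cite{JOA}, adaptive refinement of the action space \cite{KSU}, three-point tests for concave functions \cite{AFHKR}, and a self-bounding argument as in \cite{ZS}. The last step of the lower bound is Assouad's method \cite{Ts}, used as for bandits with covariates \cite{RZ}.

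\section{The ergodic pricing problem with known curves}\label{sec:known}

Until Section \ref{sec:lower}, $C$ denotes constants that depend only on $n$ and $L$. Let $Q_t\in\{0,\dots,B\}^V$ be the queue vector at the start of round $t$. For a function $h$ of the queue vector, let $\cM h(q)$ be the maximum of $h$ over the vectors that can be reached from $q$ by matching. For functions $U=(U_v)$ on $[0,1]$ put
\[
\cT_Uh(q)=\max_x\Big\{\pi\sum_vU_v(x_v)+\E_x\,\cM h(q+A)\Big\}.
\]
Here $x\in[0,1]^V$ satisfies $x_v=0$ whenever $q_v=B$, and $\E_x$ refers to acceptance rates $x$. Call $h$ \emph{$L$-regular} if it changes by at most $L$ when one coordinate changes by one.

\begin{Lemma}\label{lem:bellman}
If all $U_v$ are $L$-Lipschitz, then $g(U)+h=\cT_Uh$ has a solution in which $h$ and $\cM h$ are $L$-regular. The number $g(U)$ is unique and nondecreasing in $U$.
\end{Lemma}

\begin{proof}
Let $h$ be $L$-regular. Every matching at $q$ is available at $q+e_v$, so $\cM h(q+e_v)\ge\cM h(q)-L$. Conversely, let $q'$ be reachable from $q+e_v$. If $q'_v\ge1$, then $q'-e_v$ is reachable from $q$. Otherwise some agent of type $v$ was matched with a type $u$, and $q'+e_u$ is reachable from $q$. Hence $\cM h$ is $L$-regular.

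Every action at $q+e_v$ is available at $q$, so $\cT_Uh(q)\ge\cT_Uh(q+e_v)-L$. The same argument applies in the other direction unless $q_v=B-1$. In that case take the maximizer $x$ at $q$ and use it at $q+e_v$ with $x_v$ replaced by $0$. The reward falls by at most $\pi Lx_v$. Under the natural coupling, the two queue vectors after arrivals agree with probability $\pi x_v$ and differ by $e_v$ otherwise. The total loss is at most $\pi Lx_v+(1-\pi x_v)L=L$.

Thus $h\mapsto\cT_Uh-\cT_Uh(0)$ is a continuous map of the compact convex set of $L$-regular functions with $h(0)=0$ into itself. Brouwer's theorem gives a solution. The last claim follows from $g(U)=\lim_k k^{-1}\cT_U^k0$.
\end{proof}

Let $h$ be a solution for $U=r$. For any policy define the \emph{Bellman gap}
\[
\gamma_t=g(r)+h(Q_t)-\E\big[\text{profit in round }t+h(Q_{t+1})\,\big|\,\text{past and posted prices}\big].
\]
It is nonnegative, and it vanishes for the policy that picks maximizers. The oscillation of $h$ is at most $nLB$. Summing over $t$ shows that $g=g(r)$, that the optimal $T$-round profit is within $nLB$ of $Tg$, and that
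\begin{equation}\label{gapsum}
\Big|R(T)-\E\sum_{t\le T}\gamma_t\Big|\le nLB .
\end{equation}

A \emph{single link} has one customer type $\cu$ and one server type $\se$. There we always match immediately. This loses nothing, since a policy that delays matches can be simulated by posting the same prices. Lemma \ref{lem:bellman} remains true when $\cM$ denotes immediate matching, which also preserves $L$-regularity. The state is then $z=q_\cu-q_\se\in\{-B,\dots,B\}$. Put $r_v^*(c)=\max_x\{r_v(x)+cx\}$. With sequential arrivals the Bellman equation reads
\begin{equation}\label{link}
2g=1_{\{z<B\}}\,r_\cu^*\big(h(z+1)-h(z)\big)+1_{\{z>-B\}}\,r_\se^*\big(h(z-1)-h(z)\big).
\end{equation}
An open queue with acceptance rate $x$ contributes $\frac12(r_v^*(c)-r_v(x)-cx)$ to $\gamma_t$, where $c$ is the argument of $r_v^*$ in \eqref{link}.

We return to general networks. Let $\Lambda$ be the set of $\lambda\in[0,1]^V$ of the form $\lambda_v=\sum_{e\ni v}x_e$ with edge flows $x_e\ge0$. The fluid value and the \emph{buffer loss} are
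\[
f=\pi\max_{\lambda\in\Lambda}\sum_vr_v(\lambda_v),\qquad \ell=f-g .
\]
Let $\lambda^*$ be a maximizer. Extend each $r_v$ to a concave $L$-Lipschitz function on $\mathbb R$. The first-order condition gives supergradients $\beta_v\in[-L,L]$ of $r_v$ at $\lambda_v^*$ such that $\langle\beta,\lambda-\lambda^*\rangle\le0$ on $\Lambda$. Under any policy, the expected numbers of matched agents divided by $\pi T$ form a point of $\Lambda$, and at most $B$ agents of each type stay unmatched. The acceptance rates $\lambda_t$ therefore satisfy
\begin{equation}\label{balance}
\E\sum_{t\le T}\langle\beta,\lambda_t-\lambda^*\rangle\le CB .
\end{equation}
By concavity this implies $\ell\ge0$.

Let $\cC_0$ be the class of all instances satisfying \eqref{ass}. For $s\in(0,1]$, let $\cC_s$ be the subclass in which every $r_v'$ is $s$-H\"older with constant $L$ and some fluid maximizer has $\lambda_v^*<1$ for all $v$. The last condition is also imposed in \cite{YVY}.

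\begin{Lemma}\label{lem:fluid}
For $s\in[0,1]$ we have $\ell\le CB^{-1-s}$ on $\cC_s$. More precisely, if $s>0$, $B\ge n$, all $\lambda^*_v<1$ and all $r_v'$ are $s$-H\"older with constant $H$, then $\ell\le48n^3HB^{-1-s}$.
\end{Lemma}

\begin{proof}
We may assume $B\ge n$, since $\ell\le C$. Let $b=\lfloor B/n\rfloor$, and let $(x_e)$ be flows for $\lambda^*$. Put $\alpha(z)=1$ for $z\le0$ and $\alpha(z)=(b-z)^2/(b+1-z)^2$ for $1\le z\le b$.

Run each edge as a separate link with imbalance $z_e\in\{-b,\dots,b\}$. It asks for rate $x_e\alpha(z_e)$ from its customer type and $x_e\alpha(-z_e)$ from its server type. Type $v$ is priced at the sum $\lambda_v$ of these rates, and its arrivals are assigned to edges in proportion to them. No queue ever fills. We evaluate this policy under a stationary law.

Each $z_e$ is a birth and death chain. Let $\pi_2\in\{0,1\}$ be the probability that two given types are both present. For $z\ge1$, a step from $z$ to $z+1$ has probability $x_e\alpha(z)(\pi-\pi_2x_e)$, and the reverse step has probability $x_e(\pi-\pi_2x_e\alpha(z+1))$. So the stationary law satisfies $\nu(z+1)\le\alpha(z)\nu(z)$. In other words, $\nu(z)/(b+1-z)^2$ is nonincreasing on $\{1,\dots,b\}$. Chebyshev's sum inequality gives
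\[
\E(1-\alpha(z_e))^2\le4\sum_{z=1}^b\frac{\nu(z)}{(b+1-z)^2}\le\frac{4b}{\sum_{k=1}^bk^2}\le\frac{12}{b^2}.
\]
The same holds for $-z_e$, and hence $\E(\lambda_v-\lambda_v^*)^2\le12/b^2\le48n^2/B^2$. For $s=0$ the claim now follows from the Lipschitz bound.

Let $s>0$. A positive flow on an edge $\{u,v\}$ can be varied in both directions, so $r_u'(\lambda_u^*)+r_v'(\lambda_v^*)=0$. Stationarity gives $\E\alpha(z_e)=\E\alpha(-z_e)$. Thus the linear terms in the expansion of $\E\sum_vr_v(\lambda_v)$ at $\lambda^*$ cancel edge by edge. The remainder is at most $nH(48n^2/B^2)^{(1+s)/2}$.
\end{proof}

\section{Learning the optimal prices}\label{sec:learn}

A planner decides which acceptance rates it wants. For each type, a tracker turns the requested rate into a price and maintains an upper confidence bound for the revenue curve. We describe the tracker first and drop the index $v$. Let $T\ge3$ and
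\[
\omega(N)=20nL^2\sqrt{\frac{\log T}{N+1}} .
\]
A \emph{cell} is a half-open dyadic interval $J$. If its midpoint is $m$, its \emph{nodes} are $m-|J|$, $m$ and $m+|J|$. A new cell has count $N_J=0$ and stores the price $p_{J,y}=p^+$ for each node $y$. Its revenue estimates are $\hat r_J(y)=y\,p_{J,y}$.

\medskip\noindent\textbf{Algorithm (Price tracker)}
\begin{enumerate}
\item Start with the cells $[2^{-k-1},2^{-k})$ and $[1-2^{-k},1-2^{-k-1})$, $1\le k<\lceil\log_2T\rceil$. Handle each request $x\in[0,1]$ as follows.
\item If $x$ lies in no cell, it is within $1/T$ of $0$ or $1$. Post $p^+$ or $p^-$, respectively, and skip the remaining steps.
\item Otherwise write $x=m+u|J|$, where $J$ is the current cell containing $x$. Draw one of its nodes $y$ with probabilities $(\frac13-\frac u2,\frac13,\frac13+\frac u2)$ and post $p_{J,y}$.
\item If this was the $k$-th use of this node of $J$ and $A\in\{0,1\}$ is the arrival, add $\frac{L}{k+L^2}(A/\pi-y)$ to $p_{J,y}$ and project onto $[p^-,p^+]$. Increase $N_J$ by one.
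\item Replace $J$ by its two halves if $|J|>1/T$ and
\[
\hat r_J(m)-\tfrac12\big(\hat r_J(m-|J|)+\hat r_J(m+|J|)\big)\ge4\omega(N_J).
\]
\end{enumerate}

All nodes lie in $[0,1]$. The node drawn in step 3 has mean $x$, and each node has probability at least $1/12$.

At the start of round $t$, let $\hat u_J$ be the affine function that equals $\hat r_J+13\omega(N_J)$ at the two outer nodes of $J$. Starting from $U_0(x)=\min\{Lx,\,p^-+L(1-x)\}$, define
\[
U_t(x)=\min\Big\{U_{t-1}(x),\ \min_{J\text{ current}}\ \inf_{y\in J}\big(\hat u_J(y)+L|x-y|\big)\Big\}.
\]
These functions are $L$-Lipschitz, bounded by $L$ in absolute value, and nonincreasing in $t$.

\medskip\noindent\textbf{Algorithm (Optimistic planning with lazy updates)}
\begin{enumerate}
\item In the first round $t'$ of an episode, compute a solution $(g',h')$ as in Lemma \ref{lem:bellman} for $U=(U_{v,t'})_v$.
\item In each round $t$ of the episode, let $X_t$ attain the maximum in $\cT_Uh'(Q_t)$. Request $X_{v,t}$ from tracker $v$. The trackers randomize independently.
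\item After the arrivals, match so as to attain $\cM h'(Q_t+A_t)$.
\item End the episode after round $t$ if $\sum_{\tau=t'}^t\sum_v(U_{v,t'}-U_{v,\tau})(X_{v,\tau})\ge B$.
\end{enumerate}

Changing the plan can cost order $B$. Step 4 waits until outdated optimism has accumulated to the same amount.

\begin{Th}\label{thm1}
Assume \eqref{ass} and $1\le B\le\sqrt T$. On every network and in both arrival models, the algorithm satisfies
\[
R(T)\le C\big(\sqrt T+\ell^{1/5}T^{3/5}\big)\log^3T .
\]
In particular, $R(T)\le C(\sqrt T+T^{3/5}B^{-(1+s)/5})\log^3T$ on $\cC_s$, for every $s\in[0,1]$.
\end{Th}
\begin{proof}See Section \ref{sec:up1}.\end{proof}

\begin{Th}\label{thm2}
Assume \eqref{ass} and $1\le B\le\sqrt T$. On a single link with sequential arrivals, the algorithm also satisfies $R(T)\le C\sqrt{BT}\log^3T$.
\end{Th}
\begin{proof}See Section \ref{sec:up2}.\end{proof}

\begin{Th}\label{thm3}
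There are absolute constants $L_0,B_0,c_0>0$ with the following property. Let $L\ge L_0$, $s\in[0,1]$ and $B_0\le B\le\sqrt T/B_0$. On a single link with sequential arrivals, every policy has an instance in $\cC_s$ on which
\[
R(T)\ge c_0\max\Big\{\sqrt T,\ \min\big\{\sqrt{BT},\ T^{3/5}B^{-(1+s)/5}\big\}\Big\}.
\]
\end{Th}
\begin{proof}See Section \ref{sec:lower}.\end{proof}

We prove the lower bound only for this network and arrival model. Our guarantees are statistical: the planner solves a problem with $2B+1$ states on a single link, but with $(B+1)^n$ states in general.

\section{Properties of the price tracker}\label{sec:tracker}

The results of this section hold for arbitrary adaptively chosen requests. We first show that the stored prices are accurate. We then count the cells that matter and bound the total error.

\begin{Lemma}\label{lem:good}
Let $\cG$ be the event that $|p_{J,y}-F(y)|\le\omega(N_J)$ at all times, for all types, cells and nodes. Then $\P(\cG^c)\le CT^{-2}$.
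\end{Lemma}

\begin{proof}
Fix a node $y$ of a potential cell, and let $e_k$ be its price error after $k$ uses. If it is used less often, continue with fictitious uses. Put $j=k+L^2$. By \eqref{ass}, $D(p)-y=-a_ke_k$ with $a_k\in[1/L,L]$. Therefore
\[
|e_{k+1}|\le\Big|\Big(1-\frac{La_k}{j+1}\Big)e_k+\frac{L\zeta_k}{j+1}\Big|,
\qquad 0\le1-\frac{La_k}{j+1}\le\frac j{j+1},
\]
where $\zeta_k$ is conditionally centered and lies in an interval of length $1/\pi\le n$. We claim that $\E\cosh(\theta e_k)\le\exp(\theta^2n^2L^4/(2j))$ for all $\theta$. For $k=0$ this follows from $|e_0|\le L$. The induction step follows from Hoeffding's lemma and
\[
\frac{j^2}{(j+1)^2}\cdot\frac{n^2L^4}{j}+\frac{n^2L^2}{4(j+1)^2}\le\frac{n^2L^4}{j+1}.
\]
Hence $|e_k|\le nL^2\sqrt{8\log T/(k+1)}$ with probability at least $1-2T^{-4}$.

After $N\ge384\log T$ requests to its cell, the node has been used at least $N/24$ times with probability at least $1-T^{-4}$, by Chernoff's bound. Together these facts bound the error by $\omega(N)$. For smaller $N$ the error is at most $L\le\omega(N)$. Each type has at most $4T$ potential cells, and all counts are at most $T$. A union bound finishes the proof.
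\end{proof}

For the rest of the section fix one type, with requests $x_1,\dots,x_T$, and work on $\cG$. Let $w_t=\omega(N_J)$ if $x_t$ is served by $J$, with the count taken before the round. Let $w_t=1/T$ if $x_t$ lies in no cell. Let $a_t$ and $\rho_t$ be the means of $D(p)$ and $pD(p)$ over the random choice of the posted price. The \emph{defect} of a cell is
\[
\kappa_J=r(m)-\tfrac12\big(r(m-|J|)+r(m+|J|)\big)\in[0,L|J|].
\]

\begin{Lemma}\label{lem:width}
For all $t$ we have $U_t\ge r$ and
\[
U_t(x_t)-r(x_t)+|a_t-x_t|+|\rho_t-r(x_t)|\le Cw_t .
\]
On a current cell, $U_t-r\le14\omega(N_J)$. A cell that has been split satisfies $\kappa_J\ge2\omega(N_J)$, and from then on $U_t-r\le10\kappa_J$ on $J$.
\end{Lemma}

\begin{proof}
The statistic in step 5 is within $2\omega(N_J)$ of $\kappa_J$. So split cells satisfy $\kappa_J\ge2\omega(N_J)$. Current cells satisfy $\kappa_J\le6\omega(N_J)$: either the last test failed, or $N_J=0$, or $|J|\le1/T$, and in the last two cases $L|J|\le\omega(N_J)$.

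By concavity, $r$ exceeds its chord through the outer nodes by an amount in $[0,2\kappa_J]$ on $J$. Hence $r\le\hat u_J\le r+14\omega(N_J)$ on a current cell. Since $r$ is $L$-Lipschitz and $r\le U_0$, we get $r\le U_t$. On a split cell, the bound from its last round gives $U_t-r\le14\omega(N_J-1)\le10\kappa_J$.

The mean of $r$ over the drawn node equals the chord at $x_t$ plus $\kappa_J/3$. With Lemma \ref{lem:good} and \eqref{ass}, this bounds $|a_t-x_t|$ and $|\rho_t-r(x_t)|$. Outside the cells, all three errors are at most $2L/T$.
\end{proof}

A \emph{gap function of order $M$} is a minimum of $M$ functions of the form
\[
x\mapsto r^*(c)-r(x)-cx,\qquad |c|\le L .
\]
Each of these functions is convex, has a zero, and takes values in $[0,2L]$. Fix a gap function $\Delta$ of order $M$ and a number $\eta\in(0,1]$. Neither is known to the tracker. Put
\[
\delta_J=\inf_J\Delta,\qquad K=M\eta^{-1/2}\log^2T .
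\]
Call a cell \emph{critical} if it is eventually split and $\kappa_J>\eta\delta_J$. Call it \emph{principal} if it is an initial cell or a half of a critical cell.

\begin{Lemma}\label{lem:count}
There are at most $CK$ principal cells.
\end{Lemma}

\begin{proof}
There are $O(\log T)$ initial cells and $O(\log T)$ possible lengths. A critical cell is critical for one of the $M$ convex functions. So it suffices to show that for $M=1$ there are at most $C\eta^{-1/2}\log T$ critical cells of a given length $b$.

Let $\Delta(x^*)=0$. At most two cells of length $b$ have $x^*$ strictly between their outer nodes. By symmetry, consider the critical cells whose nodes all lie in $[x^*,1]$, where $\Delta$ is nondecreasing. Keep every second one, with midpoints $m_1<m_2<\cdots$ and defects $\kappa_1,\kappa_2,\dots$. Then $m_{j+1}\ge m_j+2b$. Set
\[
d_j=\Delta(m_j-b),\qquad e_j=\Delta(m_j+b)-\Delta(m_j),\qquad e_0=0 .
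\]
The second difference of $\Delta$ at the nodes is $2\kappa_j$. Convexity and monotonicity give
\[
e_j\ge e_{j-1}+2\kappa_j\ge e_{j-1}+2\eta d_j,\qquad d_{j+1}\ge d_j+e_j .
\]
With $k=\lceil\eta^{-1/2}\rceil$ we obtain $e_{j+k-1}\ge2k\eta d_j$, and then $d_{j+2k}\ge(1+2k^2\eta)d_j\ge3d_j$. On the other hand, $d_2\ge2\kappa_1\ge1/T$ by Lemma \ref{lem:width}, and all $d_j\le2L$. So the list has at most $Ck\log T$ entries.
\end{proof}

\begin{Prop}\label{prop:offset}
The following hold on $\cG$.
\begin{enumerate}
\item $\sum_tw_t\le3\eta\sum_t\Delta(x_t)+C\sqrt{TK\log T}$.
\item One can mark at most $CK\log T$ rounds so that, whenever $t'\le t$ and no round in $[t',t)$ is marked,
\[
U_{t'}(x_t)-r(x_t)\le Cw_t+10\eta\Delta(x_t).
\]
\end{enumerate}
\end{Prop}

\begin{proof}
1. Let $N_J$ be the final count of $J$, and let $\omega_0=\omega(0)$. The rounds served by $J$ contribute at most
\[
\psi_J=2\omega_0\sqrt{N_J}-3\eta\delta_JN_J
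\]
to $\sum_t(w_t-3\eta\Delta(x_t))$. Rounds served by no cell contribute at most $1$ in total.

Suppose that $J$ is split but not critical, and put $\xi=\eta\delta_J$. Then $\xi\ge\kappa_J\ge\omega_0\sqrt{2/N_J}$, so that $\psi_J\le-\xi N_J\le-2\omega_0^2/\xi$. Each half $J'$ of $J$ has $\delta_{J'}\ge\delta_J$. Maximizing over its count gives $\psi_{J'}\le\omega_0^2/(3\xi)$. Thus the negative part of $\psi_J$ outweighs the positive parts for both halves.

Every cell that is not principal is such a half. Therefore
\[
\sum_J\psi_J\le\sum_{J\text{ principal}}2\omega_0\sqrt{N_J}\le C\sqrt{TK\log T},
\]
by Lemma \ref{lem:count} and the Cauchy--Schwarz inequality.

2. Mark the rounds in which a principal cell is split or its count reaches one of $1,2,4,\dots$. If $x_t$ lies in no cell, use $U_{t'}\le U_0$. Otherwise let $J$ be the cell containing $x_t$ at the start of round $t'$. If $J$ is principal, it is still current in round $t$, and $N_J+1$ has at most doubled. Lemma \ref{lem:width} then gives the bound $20w_t$. If not, $J$ is a half of a split cell $J_0$ that is not critical. The same lemma gives the bound $10\kappa_{J_0}\le10\eta\Delta(x_t)$.
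\end{proof}

\section{Proof of the regret rates}\label{sec:proofs}

Both upper bounds follow from one inequality, applied to different gap functions. For each type fix a deterministic gap function $\Delta_v$ of order $M$, and put
\[
W=\sum_{t,v}w_{v,t},\qquad Y=\sum_{t,v}\Delta_v(X_{v,t}).
\]
All sums in the proofs of the upper bounds are at most $CT^{3/2}$ in absolute value. By Lemma \ref{lem:good}, the event $\cG^c$ therefore contributes at most $C$ to their expectations.

\begin{Lemma}\label{lem:master}
Suppose that for some $Y_0\ge0$ the algorithm satisfies
\begin{equation}\label{selfbound}
\E Y\le C\big(Y_0+R(T)^++\E W+B\big).
\end{equation}
Then there is $\eta_0\in(0,1]$, depending only on $n$ and $L$, such that for $\eta\le\eta_0$ and $K=M\eta^{-1/2}\log^2T$,
\[
R(T)\le C\big(\eta Y_0+\sqrt{TK\log T}+BK\log T\big).
\]
\end{Lemma}

\begin{proof}
Let $t'$ denote the first round of the episode containing $t$, and let
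\[
O=\sum_{t,v}(U_{v,t'}-r_v)(X_{v,t}).
\]
On $\cG$, at most $CK\log T$ episodes contain a round that is marked for some type. By the stopping rule and Lemma \ref{lem:width}, each of them contributes to $O$ at most $B+C$ plus $C$ times its share of $W$. Proposition \ref{prop:offset}, part 2, applies throughout the other episodes. Hence
\[
O\le C(W+\eta Y+BK\log T)\quad\text{on }\cG .
\]
Since $U_{v,t}\ge r_v$ on $\cG$, every completed episode contributes at least $B$ to $O$. So there are at most $1+O/B$ episodes.

Given the past, $A_t$ has the law that belongs to the acceptance rates $(a_{v,t})_v$. As $\cM h'$ is $L$-regular, the Bellman equation of the episode yields
\begin{align*}
&\E\big[\text{profit in round }t+h'(Q_{t+1})-h'(Q_t)\,\big|\,\text{past}\big]\\
&\quad\ge g'-\pi\sum_v(U_{v,t'}-r_v)(X_{v,t})-\sum_v\big(|\rho_{v,t}-r_v(X_{v,t})|+L|a_{v,t}-X_{v,t}|\big).
\end{align*}
On $\cG$ we have $g'\ge g$ by Lemma \ref{lem:bellman}. The terms with $h'$ telescope to at most $nLB$ per episode. Summing over $t$ gives
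\[
R(T)\le C\big(\E W+\eta\E Y+BK\log T\big).
\]
Let $\Sigma=\eta\E Y+\sqrt{TK\log T}+BK\log T$. By Proposition \ref{prop:offset}, part 1, both $\E W$ and $R(T)$ are at most $C\Sigma$. Then \eqref{selfbound} gives $\eta\E Y\le C\eta Y_0+C\eta\Sigma$. For small $\eta_0$ the last term is at most $\Sigma/2$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{sec:up1}

Take $\Delta_v(x)=r_v(\lambda_v^*)+\beta_v(x-\lambda_v^*)-r_v(x)$, a gap function of order one. Then
\[
\sum_v\Delta_v(X_{v,t})=\frac f\pi-\sum_vr_v(X_{v,t})+\langle\beta,X_t-\lambda^*\rangle .
\]
By Lemma \ref{lem:width}, replacing $r_v(X_{v,t})$ by $\rho_{v,t}$ and $X_{v,t}$ by $a_{v,t}$ on the right costs at most $CW$ in total on $\cG$. With \eqref{balance} we get
\[
\E Y\le\frac{T\ell+R(T)}\pi+C(\E W+B).
\]
So \eqref{selfbound} holds with $Y_0=T\ell$. Choose $\eta=\eta_0\max\{1,\ell\sqrt T\}^{-4/5}$. Both $\eta T\ell$ and $\eta^{-1/4}\sqrt T$ are then at most $C(\sqrt T+\ell^{1/5}T^{3/5})$. Since $\ell\le C/B$ and $B\le\sqrt T$, we also have
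\[
B\eta^{-1/2}\le CB(\sqrt T/B)^{2/5}\le C\sqrt T .
\]
Lemma \ref{lem:master} proves the first claim, and Lemma \ref{lem:fluid} then gives the second.\qed

\subsection{Proof of Theorem \ref{thm2}}\label{sec:up2}

For $B>T^{1/3}$ the claim follows from Theorem \ref{thm1}. Let $B\le T^{1/3}$. Build $\Delta_v$ from the $2B$ arguments $c$ of $r_v^*$ that occur in \eqref{link}, together with $c=-L$. The last choice ensures $\Delta_v(0)=0$, which covers the rounds in which queue $v$ is closed. The formula for $\gamma_t$ after \eqref{link}, Lemma \ref{lem:width} and \eqref{gapsum} give
\[
\tfrac12\E Y\le\E\sum_t\gamma_t+C\E W+C\le R(T)+C(\E W+B).
\]
Apply Lemma \ref{lem:master} with $Y_0=0$, $M=2B+1$ and $\eta=\eta_0$. This yields $R(T)\le C(\sqrt{BT}+B^2)\log^3T$, and $B^2\le\sqrt{BT}$.\qed

\subsection{Proof of Theorem \ref{thm3}}\label{sec:lower}

In this proof, $C$ and the constants implied by $\asymp$ and $\gtrsim$ are absolute. They do not depend on two further constants: a small $c_1>0$, which is chosen first, and $B_0$, which is chosen last. We distinguish Case I, $B^{1+s}\le\sqrt T$, from Case II, $B^{1+s}>\sqrt T$. Note that $T\ge B_0^4$.

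\medskip\noindent\textbf{Step 1: The base instance.}
Let $C_1=384$ and $A_0=100\sqrt{C_1}$. Put
\[
(H,a)=(B^{1-s},A_0/B)\ \text{ in Case I},\qquad (H,a)=(1,1/4)\ \text{ in Case II}.
\]
Then $Ha\le A_0$, and $a\le1/4$ for large $B_0$. Define $G$ by $G(\frac12)=G'(\frac12)=0$, with $G''=H$ on $I=[\frac12-a,\frac12+a]$ and $G''=1$ elsewhere. With $P=A_0+1$, the base curves are
\[
r_\cu(x)=G(0)-G(x)+Px,\qquad r_\se(x)=G(0)-G(x)-Px .
\]

Call a pair of curves \emph{admissible} if they have Lipschitz derivatives, agree with the base curves outside $I$, and satisfy $H/2\le-r_v''\le2H$ on $I$. For such curves,
\[
F_v'(x)=x^{-2}\int_0^xy\,r_v''(y)\,dy\in[-C,-\tfrac14],
\]
\[
|r_v'(x)-r_v'(y)|\le|x-y|+2H\min\{|x-y|,2a\}\le C|x-y|^s .
\]
Moreover $r_\cu'(1)+r_\se'(1)<0$, so the fluid rates are less than one. Hence all admissible pairs belong to $\cC_s$ for an absolute $L_0$, and they have the same price intervals.

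For the base instance, $f=G(0)\ge\max\{1/8,Ha/4\}$. Lemma \ref{lem:fluid}, applied with exponent one, gives $\ell\le C_1H/B^2$. Define
\[
\varphi(c)=\max_{x\in[0,1]}\{G(0)-G(x)+cx\}=f+\frac c2+\Gamma(c).
\]
The function $\Gamma$ is even and convex, and $0\le\varphi'\le1$. For $|c|\le Ha$ we have $\Gamma(c)=c^2/(2H)$ and $\varphi'(c)\ge1/4$.

Let $h$ solve \eqref{link}, and write $h(z+1)-h(z)=\zeta_z-P$. The Bellman equation says that there are numbers $y_z$, with $y_{-B}=g$ and $y_B=-g$, such that for $-B\le z<B$
\begin{equation}\label{rec}
y_z=\varphi(\zeta_z)-g,\qquad y_{z+1}=g-\varphi(-\zeta_z),\qquad\text{hence}\quad y_z-y_{z+1}=2\ell+2\Gamma(\zeta_z).
\end{equation}
We have $\ell>0$. Otherwise $y_z$ and $y_{z+1}$ would both have the sign of $\zeta_z$, and the sequence could not pass from $g$ to $-g$.

Put $\bar\ell=\ell$ in Case I and $\bar\ell=C_1T^{-1/2}\ge\ell$ in Case II. Let $\sigma=\sqrt{H\bar\ell}$. For large $B_0$,
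\[
100\sigma\le Ha,\qquad \bar\ell\le\sigma/1000,\qquad g\ge24\sigma .
\]
The \emph{core} is the interval of states $Z=\{z:|y_z|\le4\sigma\}$. It contains neither $B$ nor $-B$. For $z\in Z$, \eqref{rec} and the lower bound on $\varphi'$ give $|\zeta_z|,|\zeta_{z-1}|\le20\sigma$. The core is not empty: if $y_z>0\ge y_{z+1}$, then $\varphi(\pm\zeta_z)\ge\varphi(0)-\ell$, so $|\zeta_z|\le4\ell$ and $z\in Z$.

In Case I, every step $y_z-y_{z+1}$ with $z\in Z$ or $z+1\in Z$ lies in $[2\ell,402\ell]$. Thus $|Z|\asymp\sigma/\ell=\sqrt{H/\ell}$. Combining this with $|Z|\le2B$ and $\ell\le C_1H/B^2$ yields
\begin{equation}\label{size}
\ell\asymp H/B^2=B^{-1-s},\qquad |Z|\asymp B\qquad\text{in Case I}.
\end{equation}

\medskip\noindent\textbf{Step 2: Perturbations with the same Bellman solution.}
Let $\chi\in C^2$ be supported in $[-8\sigma,8\sigma]$, with $|\chi''|\le1/(4H)$. Then $|\chi'|\le2\sigma/H$. Define
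\[
\varphi_\cu=\varphi+\chi(\varphi-g),\qquad \varphi_\se=\varphi-\chi(g-\varphi),
\]
\[
r_\cu^\chi(x)=Px+\inf_c\{\varphi_\cu(c)-cx\},\qquad r_\se^\chi(x)=-Px+\inf_c\{\varphi_\se(c)-cx\}.
\]
The functions $\varphi_\cu$ and $\varphi_\se$ differ from $\varphi$ only for $|c|\le36\sigma$. There their second derivatives lie in $[1/(2H),2/H]$. By Legendre duality the new pair is admissible. By \eqref{rec}, for $|z|<B$,
\[
\varphi_\cu(\zeta_z)+\varphi_\se(-\zeta_{z-1})=\big(g+y_z+\chi(y_z)\big)+\big(g-y_z-\chi(y_z)\big)=2g .
\]
The two boundary equations persist because $\chi(\pm g)=0$. So the same $(g,h)$ solves \eqref{link} for every $\chi$.

The optimal rates do change. In the base instance they are $\lambda_z=\varphi'(\zeta_z)$ for customers and $\mu_z=\varphi'(-\zeta_{z-1})$ for servers. The perturbation multiplies both by $1+\chi'(y_z)$. In the core the perturbed rates are within $22\sigma/H\le a/2$ of $1/2$. Hence, in a core state, missing one of them by $u$ contributes at least
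\begin{equation}\label{huber}
\frac H8\,u\min\{u,a/2\}
\end{equation}
to the Bellman gap.

\medskip\noindent\textbf{Step 3: The hypotheses.}
Fix $\chi_0\in C^2$ with support in $(-1,1)$, $|\chi_0|\le1$, and $\chi_0'=1$ on $[-\frac12,\frac12]$. Let $C_2=4\|\chi_0''\|_\infty$. For $\theta\in\{-1,1\}^K$ we use
\[
\chi_\theta(y)=\varepsilon\sum_{j=1}^K\theta_j\,\chi_0\Big(\frac{y-u_j}{d}\Big),
\]
where $K$ now denotes the number of bumps. The parameters are as follows.

In Case I, let
\[
\varepsilon=c_1\min\big\{\sqrt{B/T},\ \ell^{1/5}T^{-2/5}\big\},\qquad d=\sqrt{C_2H\varepsilon}.
\]
Since $\ell\gtrsim T^{-1/2}$, we have $\varepsilon\le Cc_1\ell$ and $d\le C\sqrt{c_1}\,\sigma$. From $Z$ take $K=\lfloor|Z|/k\rfloor$ disjoint blocks of $k=\lceil d/\ell\rceil$ consecutive states. Let $u_j$ be the value of $y_z$ at the first state of block $j$. Let $Z_j$ consist of the states in this block with $|y_z-u_j|\le d/2$. The bounds on the steps show that the $u_j$ are at least $2d$ apart and that
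\[
|Z_j|\gtrsim k\asymp B/K,\qquad K\asymp\min\{B,\sqrt{\ell/\varepsilon}\}.
\]

In Case II, let $\varepsilon=c_1T^{-1/2}$, $d=8\sigma$, $K=1$, $u_1=0$ and $Z_1=Z$.

In both cases $\chi_\theta$ meets the requirements of Step 2. The three numbers $\varepsilon/\bar\ell$, $d$ and $\varepsilon^2T/K$ can be made as small as we wish through the choice of $c_1$ and $B_0$. If $\mathcal R$ denotes the maximum in the statement of the theorem, then
\begin{equation}\label{rate}
T\varepsilon\asymp c_1\mathcal R,\qquad H\varepsilon^2/d^2\gtrsim c_1\varepsilon .
\end{equation}

Fix a policy. Let $\P_\theta$ be the law of its prices and arrivals under $\chi_\theta$, and let $z_t$ be its state. In Steps 4 and 5 we assume
\begin{equation}\label{small}
\E_\theta\sum_t\gamma_t\le T\varepsilon\quad\text{for all }\theta .
\end{equation}

\medskip\noindent\textbf{Step 4: The policy visits every block often.}
Let $N(\cdot)$ count the rounds spent in a set of states. We claim that for an absolute $c_2>0$,
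\begin{equation}\label{visit}
\P_\theta\big(N(Z_j)\ge c_2T/K\big)\ge\tfrac16\quad\text{for all }\theta\text{ and }j .
\end{equation}

We first bound the time spent in the core. Let $\tilde h$ have increments $\zeta_z/2-P$. Its oscillation is at most $CB$. The function $\Psi(c)=\Gamma(c)/2-\Gamma(c/2)$ is nonnegative and nondecreasing in $|c|$, and $\Psi(3\sigma)=9\bar\ell/8$. In a state $|z|<B$, the expected profit plus the expected increment of $\tilde h$ is at most
\[
\tfrac12\varphi_\cu(\zeta_z/2)+\tfrac12\varphi_\se(-\zeta_{z-1}/2)
\le g+\varepsilon+\frac\ell2-\frac{\Psi(\zeta_z)+\Psi(\zeta_{z-1})}2 .
\]
Outside the core, \eqref{rec} gives $|\zeta_z|,|\zeta_{z-1}|\ge3\sigma$, so this is at most $g+\varepsilon-5\bar\ell/8$. In the states $\pm B$, convexity of $\varphi$ gives the bound $\varepsilon+(f+2g)/4$, which is smaller still. Summing over $t$ and using \eqref{gapsum} and \eqref{small}, we obtain
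\[
T\varepsilon+CB\ge R(T)\ge\tfrac58\bar\ell T-\tfrac98\bar\ell\,\E_\theta N(Z)-T\varepsilon-CB .
\]
Here $\varepsilon/\bar\ell$ is small and $\bar\ell T\gtrsim\sqrt T\ge B_0B$. Hence $\E_\theta N(Z)\ge T/3$, and so $\P_\theta(N(Z)\ge T/6)\ge1/5$. This proves \eqref{visit} in Case II.

In Case I we also need this time to be spread evenly. Define weights on $Z$ by $\nu_z\lambda_z=\nu_{z+1}\mu_{z+1}$, with $\nu=1$ at the first state. The logarithm of each ratio $\nu_{z+1}/\nu_z$ is at most $C\sigma/H$ in absolute value, and $|Z|\sigma/H\le C$. Thus $\nu_z\asymp1$.

For $z<z'$ in $Z$, consider the truncated scale function
\[
S(i)=\sum_{z\le m<z'}\frac{1_{\{i>m\}}}{\nu_m\lambda_m}.
\]
Its increments are bounded, and its oscillation is at most $CB$. Under the rates $\lambda_i,\mu_i$ its drift in state $i$ equals $\frac12(1_{\{i=z\}}/\nu_z-1_{\{i=z'\}}/\nu_{z'})$. Let $e_t$ be the total absolute deviation of the two actual rates from $\lambda_{z_t},\mu_{z_t}$ if $z_t\in Z$, and let $e_t=0$ otherwise. The Doob decomposition of $S(z_t)$ gives
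\[
\E_\theta\Big|\frac{N(z)}{\nu_z}-\frac{N(z')}{\nu_{z'}}\Big|\le C\Big(B+\sqrt T+\E_\theta\sum_te_t\Big).
\]
Put $\tau=\sqrt{\varepsilon/H}$. Then $\tau\le a/2$ and $|\chi_\theta'|\le C\tau$, so \eqref{huber} implies $e_t\le C\tau+C\gamma_t/(H\tau)$. By \eqref{small} and \eqref{size},
\[
\E_\theta\sum_te_t\le CT\tau\le C\sqrt{c_1}\,T/B .
\]
Let $\Xi$ be the average of $|N(z)/\nu_z-N(z')/\nu_{z'}|$ over $z\in Z_j$ and $z'\in Z$. We have shown that $\E_\theta\Xi\le\delta T/B$, where $\delta=C(\sqrt{c_1}+1/B_0)$. With probability at least $1/5-1/30=1/6$, both $N(Z)\ge T/6$ and $\Xi\le30\delta T/B$ hold. Since
\[
\frac{CN(Z_j)}{|Z_j|}\ge\frac{N(Z)}{C|Z|}-\Xi ,
\]
this proves \eqref{visit} once $\delta$ is small.

\medskip\noindent\textbf{Step 5: The signs cannot be detected.}
Let $\theta^j$ be $\theta$ with its $j$-th sign flipped. The Legendre transform does not increase uniform distances. So the flip changes each $r_v$ by at most $2\varepsilon$, and only on an interval of rates inside $[\frac14,\frac34]$. Consequently it changes $D_v$ by at most $C\varepsilon$, and only on the corresponding interval of prices. For each $v$, these price intervals do not depend on $\theta$ and have disjoint interiors for different $j$. The chain rule for relative entropy gives
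\[
\sum_{j=1}^K\mathrm{KL}(\P_\theta\,\|\,\P_{\theta^j})\le C\varepsilon^2T .
\]
By Pinsker's inequality, the average over $j$ of $\mathrm{TV}(\P_\theta,\P_{\theta^j})$ is at most $C\sqrt{\varepsilon^2T/K}\le1/12$.

In a state $z\in Z_j$, the optimal customer rates under $\theta$ and $\theta^j$ differ by $2\lambda_z\varepsilon/d\ge\varepsilon/(2d)$. The rates produced by any one price differ by at most $C\varepsilon\le\varepsilon/(4d)$. Every price therefore misses the optimal rate by at least $\varepsilon/(8d)$ under one of the two hypotheses. By \eqref{huber}, it then has Bellman gap at least $\gamma_*=H\varepsilon^2/(512d^2)$.

Let $\mathcal L_j^\theta$ be the sum of the Bellman gaps under $\theta$ over the rounds with $z_t\in Z_j$. It is a function of the prices and arrivals, and $\mathcal L_j^\theta+\mathcal L_j^{\theta^j}\ge\gamma_*N(Z_j)$ on every history. Integrating against the minimum of the two laws and using \eqref{visit}, we get
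\[
\E_\theta\mathcal L_j^\theta+\E_{\theta^j}\mathcal L_j^{\theta^j}\ge\frac{c_2\gamma_*T}K\Big(\frac16-\mathrm{TV}(\P_\theta,\P_{\theta^j})\Big).
\]
Sum over $j$ and average over $\theta$. Since the sets $Z_j$ are disjoint, some $\theta$ has $\E_\theta\sum_t\gamma_t\ge c_2\gamma_*T/24$.

\medskip
If \eqref{small} fails, some $\theta$ has $\E_\theta\sum_t\gamma_t>T\varepsilon$ instead. In either case, \eqref{gapsum} and \eqref{rate} provide an instance with
\[
R(T)\ge\frac{c_1^2}{C}\,\mathcal R-CB .
\]
Since $B\le\sqrt T/B_0\le\mathcal R/B_0$, the theorem follows by taking $B_0$ large.\qed

\begin{thebibliography}{99}
\bibitem{AFHKR} A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{AGR} J. Anselmi, B. Gaujal and L.-S. Rebuffi. Reinforcement learning in a birth and death process: breaking the dependence on the state space. \emph{NeurIPS}, 2022.
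\bibitem{CHL23} X. Chen, G. Hong and Y. Liu. Online learning and optimization for queues with unknown demand curve and service distribution. arXiv:2303.03399, 2023.
\bibitem{CHL26} X. Chen, G. Hong and Y. Liu. Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534, 2026.
\bibitem{JOA} T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{KR} J. Kim and R. Randhawa. The value of dynamic pricing in large queueing systems. \emph{Oper. Res.} 66, 2018.
\bibitem{KSU} R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. \emph{STOC}, 2008.
\bibitem{RZ} P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. \emph{COLT}, 2010.
\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{Ts} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
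\bibitem{VBMW} S. M. Varma, P. Bumpensanti, S. T. Maguluri and H. Wang. Dynamic pricing and matching for two-sided queues. \emph{Oper. Res.} 71, 2023.
\bibitem{WCS} Y. Wang, B. Chen and D. Simchi-Levi. Multimodal dynamic pricing. \emph{Management Sci.} 67, 2021.
\bibitem{YVY} Z. Yang, S. M. Varma and L. Ying. Near-optimal regret-queue length tradeoff in online learning for two-sided markets. arXiv:2510.14097, 2025.
\bibitem{YY} Z. Yang and L. Ying. Learning-based pricing and matching for two-sided queues. arXiv:2403.11093, 2024.
\bibitem{ZS} J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{J. Mach. Learn. Res.} 22, 2021.
\end{thebibliography}

\end{document}
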